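# Exact Penalty Method for Convex Stochastic Programming with Binary Variables: Optimal Global Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the minimization of a convex function $f:[-1,1]^n\to\mathbb R$ over the binary points $\{-1,1\}^n$, given stochastic subgradients with second moment at most $L^2$. Stochastic mirror descent is applied to random linearizations of an exact penalty term, while the penalty parameter grows geometrically. After $O(K+\log n)$ oracle calls the method returns a binary point whose expected value exceeds the minimum over the cube by
$$O\big(\Gamma\log(2n)+L\sqrt{n/K}\big).$$
Here $\Gamma$ is the hereditary integrality gap of $f$: the largest integrality gap that can be produced by fixing some variables and adding a linear function. No smoothness or symmetry is assumed, and the method does not need to know $\Gamma$. This extends the algorithmic hereditary discrepancy theorems from norms to all Lipschitz convex objectives.

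For large $n$, $\Gamma\le L$ and $n\le K\le e^{\sqrt n}$, both terms are shown to be optimal in the worst case among all oracle algorithms, up to constant factors. In this range the logarithm is needed even if the oracle is noiseless. For twice continuously differentiable convex objectives, the same method also satisfies a bound with no logarithm, expressed through restricted eigenvalues of the Hessian.

## 1 Introduction

Training a quantized model is a stochastic optimization problem whose variables must take discrete values. Exact penalty functions make such problems accessible to first-order methods. Jastrzębski and Pytlak [1] combine them with stochastic mirror descent (SMD), test an adaptive version on binary regression, and name quantized networks as the intended application. Their convergence theory builds on [2] and requires the penalty function to be variationally coherent.

Binary constraints lie outside that theory. Once the penalty parameter is large, each of the $2^n$ feasible points is a strict local minimizer. The penalty function is then not coherent, and local optimality says nothing about the value attained. The question that matters is how good the returned binary point is, and whether another method could do better.

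This paper answers the question for convex objectives with a stochastic subgradient oracle. The answer is expressed through the hereditary integrality gap $\Gamma$ of Definition 2. Theorem 9 shows that an exact penalty method has expected error $O(\Gamma\log(2n)+L\sqrt{n/K})$. The second term is the usual statistical error of the problem without binary constraints. Theorem 10 gives lower bounds that use no complexity assumption. Together they determine the worst-case error up to constants, in the parameter ranges of Corollary 11.

The closest earlier results belong to discrepancy theory and concern the objectives $f(x)=\|Ax\|_\circ$, where $\|\cdot\|_\circ$ is a norm. For the maximum norm, Bansal [3] finds signs within a logarithmic factor of the hereditary discrepancy. Larsen [4] obtains the factor $O(\sqrt{\log n})$ for the Euclidean norm. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [5] obtain a logarithmic factor for every norm.

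Algorithms for general norms rest on lower bounds for the volume or Gaussian measure of a symmetric convex body [5–8]. Random linear objectives were introduced in this setting by Eldan and Singh [7]. They also give a partial coloring result without symmetry, but note that it cannot be iterated to an optimal coloring. Low-accuracy first-order solvers are used in [9].

A general convex function does not supply a symmetric body. The main step here is to replace the measure estimate by the contraction principle for Rademacher averages, applied to one rounding of each subset of the variables. The penalty function then serves as a Lyapunov function, which also absorbs the errors of SMD.

In the literature on quantized training, Li et al. [10] prove error floors for convex losses in terms of the grid width and the dimension. Ma and Xiao [11] show that critical points of penalized overparameterized models have few unquantized coordinates. Chee et al. [12] use a discrepancy algorithm to round a trained network.

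Throughout, $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. The function $\operatorname{sgn}$ acts on each coordinate, with $\operatorname{sgn}0=1$. Random signs are independent and uniform on $\{-1,1\}$. Constants hidden in $O(\cdot)$ are absolute, and the explicit constants have not been optimized.

## 2 Problem Setup

Let $\mathcal X=[-1,1]^n$ and $\mathcal B=\{-1,1\}^n$. The problem considered is
$$\text{minimize } f(x)\quad\text{over } x\in\mathcal X\quad\text{subject to } h_i(x):=1-|x_i|=0,\ i\in[n]. \tag{C}$$
The following assumptions are in force in Sections 2–4.

**(A1)** The function $f:\mathcal X\to\mathbb R$ is convex.

**(A2)** At a query point $x\in\mathcal X$ the oracle returns a random vector $G$. Conditionally on the past, its mean is a subgradient of $f$ at $x$, and $\mathbb E\|G\|^2\le L^2$ for a known $L>0$.

In particular $f$ is $L$-Lipschitz. We write $f^*=\min_{\mathcal X}f$, which is a lower bound on the optimal value of (C).

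### 2.1 The penalty function

Concave exact penalties for binary variables go back to Raghavachari [13], and fractional powers appear in [14]. We use
$$P_p(x)=f(x)+pM(x),\qquad M(x)=\sum_{i=1}^n\sqrt{h_i(x)}.$$
Since $0\le h_i\le1$ on $\mathcal X$,
$$\|x-\operatorname{sgn}x\|_1\le M(x),\qquad n-\|x\|^2\le 2M(x). \tag{1}$$
The first inequality shows that the penalty is exact:
$$f(\operatorname{sgn}x)\le P_p(x)\qquad\text{for } x\in\mathcal X,\ p\ge L. \tag{2}$$

Exactness alone does not make a penalty function useful. The next example concerns the $\beta$-norm penalties, $1<\beta<\infty$, used for the parameter updates in [1].

**Example 1.** The function $(1-t^2)^\beta$ is strictly convex on $(t_\beta,1]$, where $t_\beta=(2\beta-1)^{-1/2}$. Fix $a\in(t_\beta,1)$, let $f(x)=\frac12(\sum_ix_i-an)^2$, and consider $f(x)+p\|(1-x_i^2)_i\|_\beta$ with $p>0$.

On $(t_\beta,1]^n$, replacing all coordinates by their mean strictly lowers this function unless they are already equal. At $x=t\mathbf 1$ its value is
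$$\tfrac{n^2}{2}\big[(t-a)^2+\theta(1-t^2)\big],\qquad \theta=2pn^{1/\beta-2}.$$
Hence $\frac{a}{1-\theta}\mathbf 1$ is a strict local minimizer on $\mathcal X$ for $0<\theta\le1-a$. This path leads from the global minimizer $a\mathbf 1$ of $f$ to the binary point $\mathbf 1$, where $f=(1-a)^2n^2/2$. The optimal value of (C) is at most $1/2$.

### 2.2 Hereditary integrality gap

For $w\in\mathcal X$, $T\subseteq[n]$ and $b\in\mathbb R^n$ put
$$\mathcal X(w,T)=\{z\in\mathcal X: z_i=w_i\text{ for } i\notin T\},\qquad \nu_T(z)=\#\{i\in T:|z_i|<1\},$$
$$\delta_{w,b}(z)=f(z)-f(w)+\langle b,z-w\rangle .$$

**Definition 2 (Hereditary Integrality Gap).**
$$\Gamma=\Gamma(f)=\sup_{w,T,b}\ \min\{\delta_{w,b}(z): z\in\mathcal X(w,T),\ \nu_T(z)=0\}.$$

Thus $\Gamma$ is the largest difference between the binary and the continuous optimum after a linear function is added to $f$ and some variables are fixed at values in $[-1,1]$. Clearly $0\le\Gamma\le\max_{\mathcal X}f-f^*$. A bound on $\Gamma$ asserts that good roundings exist, but gives no procedure for finding them.

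Two further parameters will be used. First, $r\ge1$ denotes any integer such that
$$f(x)=\varphi(Ax)+\langle c_0,x\rangle,\qquad \operatorname{rank}A\le r, \tag{3}$$
for some $\varphi$, $A$ and $c_0$. One can always take $r=n$.

Second, if $f$ is $C^2$ on a neighborhood of $\mathcal X$, let
$$\lambda_i=\max_{x\in\mathcal X,\ |S|=i}\lambda_{\min}\big(\nabla^2f(x)_{SS}\big),\qquad \Lambda=\sum_{i=1}^n\lambda_i,\qquad N(t)=\#\{i:\lambda_i\ge t\}.$$
By interlacing, $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $\Lambda\le\operatorname{tr}H$ whenever $\nabla^2f\preceq H$ on $\mathcal X$. Also $\Lambda\le r\lambda_1$, where $\lambda_1$ is the largest diagonal entry of the Hessian.

For $q>0$, let $z_q$ minimize $\delta_{w,b}(z)+q\sum_{i\in T}(1-z_i^2)$ over $\mathcal X(w,T)$. On the set $S$ of its fractional coordinates in $T$, the second-order condition gives $\nabla^2f(z_q)_{SS}\succeq2qI$. Therefore
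$$\nu_T(z_q)\le N(2q). \tag{4}$$

**Proposition 3 (Bounds on the Gap).**

(a) Suppose that $\varphi$ in (3) is 1-Lipschitz for a norm $\|\cdot\|_\circ$. Then $\Gamma\le2\operatorname{herdisc}(A)$, where
$$\operatorname{herdisc}(A)=\max_{T\subseteq[n]}\ \min_{\sigma\in\{-1,1\}^T}\|A_T\sigma\|_\circ$$
and $A_T$ consists of the columns indexed by $T$.

(b) If $f$ is $C^2$, then $\Gamma\le\Lambda/2$.

The proof is in Appendix A. Part (a) uses the rounding argument of Lovász, Spencer and Vesztergombi [15].

The gap can be exponentially smaller than every bound of type (a). For $f(x)=-\ln(1+n-\|x\|_1)$ we have $\Gamma\le\ln(n+1)$. On the other hand, the derivative of $t\mapsto f(ts)$ at $t=1$ equals $n$ for each $s\in\mathcal B$. Applying this to $s$ and $-s$ shows that any representation as in (a) has $\|As\|_\circ\ge n$ for all $s\in\mathcal B$.

### 2.3 The mirror descent algorithm

Let $\mathcal Z$ be a face of $\mathcal X$, possibly $\mathcal X$ itself. The Euclidean projection $\Pi$ onto $\mathcal Z$ is the mirror map of the regularizer $\frac12\|x\|^2$. Given $w\in\mathcal Z$, $c\in\mathbb R^n$, $\gamma>0$ and $m\ge1$, set
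$$Y_0=w,\qquad X_l=\Pi(Y_{l-1}-\gamma c),\qquad Y_l=Y_{l-1}-\gamma(c+G_l),\qquad l=1,\dots,m,$$
where $G_l$ is the oracle's answer at $X_l$. The average $\bar X$ of $X_1,\dots,X_m$ is denoted by $\mathrm{SMD}(\mathcal Z,w,c,\gamma,m)$.

**Lemma 4.** For every $z\in\mathcal Z$,
$$\mathbb E\big[f(\bar X)+\langle c,\bar X\rangle\big]\le f(z)+\langle c,z\rangle+\frac{\|z-w\|^2}{2\gamma m}+\frac{\gamma L^2}{2}.$$

This is the standard estimate for composite dual averaging [16], and Appendix B recalls its proof. Its error terms do not depend on $c$. This matters because the slopes of $M$ are unbounded.

## 3 Convergence Analysis

One stage of the method replaces $M$ by an affine majorant, as in reweighted $\ell_1$ minimization [17], but perturbs the weights at random. Fix $w\in\mathcal X$ and write
$$S=\{i:|w_i|<1\},\qquad s=\operatorname{sgn}w,\qquad d_i=h_i(w).$$
Draw random signs $\xi_i$, $i\in S$, and define
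$$a_i=\frac{1-\xi_i/4}{\sqrt{d_i}},\qquad \ell(x)=\frac12\sum_{i\in S}\Big(a_i(1-s_ix_i)+\frac1{a_i}\Big).$$
Since $h_i(x)\le1-s_ix_i$, the inequality between arithmetic and geometric means gives $M\le\ell$ on the face $\mathcal X(w,S)$. The stage returns
$$W^+=\mathrm{Stage}(w,p,\gamma,m):=\mathrm{SMD}\big(\mathcal X(w,S),\,w,\,p\nabla\ell,\,\gamma,\,m\big).$$

Its analysis uses a relaxed gap, in which a coordinate may stay fractional at the price $p/8$:
$$\Delta_p(w)=\sup_{T,b}\ \min_{z\in\mathcal X(w,T)}\Big[\delta_{w,b}(z)+\frac p8\nu_T(z)\Big].$$
The minimum is attained because $\nu_T$ is lower semicontinuous.

**Proposition 5 (Contraction of the Penalty Term).** If $p\gamma m\ge240$, then
$$\mathbb E\,P_p(W^+)\le f(w)+\frac{39}{40}\,pM(w)+\Delta_p(w)+\frac{\gamma L^2}{2}.$$

The proof needs a case of the contraction principle of Ledoux and Talagrand [18], in the form with offsets given in [19].

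**Lemma 6.** Let $T$ range over a finite nonempty set, let $\alpha_T$ and $\rho_{T,i}$ be real numbers, and let $\xi_i$ be finitely many random signs. Then
$$\mathbb E\max_T\Big[\alpha_T+\sum_i\xi_i|\rho_{T,i}|\Big]\le\mathbb E\max_T\Big[\alpha_T+\sum_i\xi_i\rho_{T,i}\Big].$$

*Proof.* Remove the absolute values one index at a time, conditioning on the other signs and absorbing their terms into $\alpha_T$. For a single index, twice the left side equals
$$\max_{T,T'}\big[\alpha_T+\alpha_{T'}+|\rho_T|-|\rho_{T'}|\big]\le\max_{T,T'}\big[\alpha_T+\alpha_{T'}+|\rho_T-\rho_{T'}|\big].$$
By symmetry in $T$ and $T'$, the last absolute value can be dropped. The result is twice the right side. ∎

*Proof of Proposition 5.* Condition on $\xi$. Lemma 4 and the inequality $M\le\ell$ give
$$\mathbb E\big[P_p(W^+)\mid\xi\big]\le\min_{z\in\mathcal X(w,S)}\Big[f(z)+p\ell(z)+\frac p{480}\|z-w\|^2\Big]+\frac{\gamma L^2}2. \tag{5}$$
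For $i\in S$ put $\rho_i(z)=s_i(w_i-z_i)/\sqrt{d_i}$. Then
$$\ell(z)=\ell(w)+\frac12\sum_{i\in S}\rho_i(z)-\frac18\sum_{i\in S}\xi_i\rho_i(z).$$
Moreover, by (1),
$$\|z-w\|^2=\|z\|^2-\|w\|^2-2\langle w,z-w\rangle\le2M(w)-2\langle w,z-w\rangle.$$
Define the vector $b$ by
$$\langle b,z-w\rangle=\frac p2\sum_{i\in S}\rho_i(z)-\frac p{240}\langle w,z-w\rangle.$$
It does not depend on $\xi$. The bracket in (5) is at most
$$f(w)+p\ell(w)+\frac p{240}M(w)+\delta_{w,b}(z)-\frac p8\sum_{i\in S}\xi_i\rho_i(z). \tag{6}$$

For each $T\subseteq S$ choose, independently of $\xi$, a point $z^T\in\mathcal X(w,T)$ with
$$\delta_{w,b}(z^T)+\frac p8\nu_T(z^T)\le\Delta_p(w).$$
The minimum of the last two terms of (6) over these points is at most $\Delta_p(w)-\frac p8U$, where
$$U=\max_{T\subseteq S}\Big[\nu_T(z^T)+\sum_{i\in S}\xi_i\rho_i(z^T)\Big].$$

We bound $\mathbb EU$ from below. By Lemma 6 we may replace $\rho_i(z^T)$ by $|\rho_i(z^T)|$. Having done so, take $T=\{i\in S:\xi_i=1\}$. There are three kinds of indices.

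- If $i\notin T$, then $\rho_i(z^T)=0$.
- If $i\in T$ and $z_i^T=\pm1$, then $|w_i-z^T_i|\ge d_i$, so $|\rho_i(z^T)|\ge\sqrt{d_i}$.
- If $i\in T$ and $|z_i^T|<1$, then $i$ contributes $1\ge\sqrt{d_i}$ to $\nu_T(z^T)$.

Consequently
$$\mathbb EU\ge\mathbb E\sum_{i\in S:\ \xi_i=1}\sqrt{d_i}=\frac12M(w).$$

Finally,
$$\mathbb E\,\ell(w)=\frac12\Big(1+\frac12\Big(\frac43+\frac45\Big)\Big)M(w)=\frac{31}{30}M(w).$$
After taking expectations, the coefficient of $pM(w)$ is $\frac{31}{30}+\frac1{240}-\frac1{16}=\frac{39}{40}$. ∎

From now on $\kappa=50/49$.

**Corollary 7.** If $p\gamma m\ge240$, then
$$\mathbb E\,P_p(W^+)\le P_{p/\kappa}(w)+E(p)+\frac{\gamma L^2}2$$
with $E(p)=\min\{\Gamma,\ pr/8\}$. If $f$ is $C^2$, the inequality also holds with $E(p)=\frac p8N(p/200)$.

*Proof.* Since $\frac{39}{40}+\frac1{200}=\frac1\kappa$, it suffices to show that $\Delta_p(w)\le E(p)+\frac p{200}M(w)$.

The bound $\Delta_p(w)\le\Gamma$ follows from the definitions. Next, minimize $\langle b+c_0,z\rangle$ over the polytope $\{z\in\mathcal X(w,T):Az=Aw\}$. An optimal extreme point has $\nu_T(z)\le r$ and $\delta_{w,b}(z)\le0$. Hence $\Delta_p(w)\le pr/8$.

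In the $C^2$ case take $z_q$ with $q=p/400$. Comparison with $z=w$ and (1) give $\delta_{w,b}(z_q)\le2qM(w)$, and (4) bounds $\nu_T(z_q)$. ∎

## 4 The update rule for penalty parameters

In [1] the parameter is multiplied by a constant when a test detects that the iterates have stalled. The test uses exact gradients, and its analysis under noise is left open there. For problem (C) no such test is needed. By Corollary 7, the decrease of $M$ in one stage pays for multiplying the parameter by $\kappa$, up to the stated error terms. As in Algorithm 2 of [1], the dual variable is reset when the parameter changes.

**Algorithm 1 (SMD with an exact penalty for binary constraints).**

*Input:* the bound $L$ and integers $K\ge1$, $k\ge1$. The default is $k=1$.

1. Put $\varepsilon=L\sqrt{n/K}$ and, for $j\ge0$,
$$p_j=\kappa^j\frac\varepsilon n,\qquad \gamma_j=\kappa^{-j/2}\frac{\varepsilon}{L^2},\qquad m_j=\lceil240K\kappa^{-j/2}\rceil.$$
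2. Set $W_0=\mathrm{SMD}(\mathcal X,0,0,\gamma_0,K)$ and $j=0$.
3. While $M(W_j)>k$ and $p_j<L$, increase $j$ by one and set $W_j=\mathrm{Stage}(W_{j-1},p_j,\gamma_j,m_j)$.
4. Return the best binary point $\hat X$ that differs from $\operatorname{sgn}W_j$ in fewer than $k$ coordinates.

For $k=1$ the output is $\operatorname{sgn}W_j$, and no function value is used. Each iteration then needs one stochastic subgradient and $O(n)$ arithmetic operations. A larger $k$ requires $\sum_{i<k}\binom ni$ exact function values, and is used only in Corollary 11(b).

**Lemma 8 (Final Rounding).** Suppose that $M(w)\le k$. Then some binary point $z$ that differs from $\operatorname{sgn}w$ in fewer than $k$ coordinates satisfies
$$f(z)-f^*\le2\big(f(w)-f^*+\Gamma\big).$$

*Proof.* Let $s=\operatorname{sgn}w$, and let $\theta\ge0$ be the least value of $f-f^*$ at such points. Every $z\in\mathcal B$ satisfies
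$$f(z)+\frac\theta{2k}\|z-s\|_1\ge f^*+\theta,$$
because the remaining binary points have $\|z-s\|_1\ge2k$.

Apply Definition 2 with $T=[n]$ and $b=-\frac\theta{2k}s$. On $\mathcal X$ we have $\langle b,z-w\rangle=\frac\theta{2k}(\|z-s\|_1-\|w-s\|_1)$, and $\|w-s\|_1\le k$ by (1). Hence $\Gamma\ge f^*+\theta-f(w)-\theta/2$. ∎

**Theorem 9 (Global Error Bound).** Assume (A1) and (A2), and let $1\le k\le r$. Algorithm 1 uses $O(K+\log n)$ stochastic subgradients and returns $\hat X\in\mathcal B$ with
$$\mathbb Ef(\hat X)-f^*\le200\Big(4+\ln\frac rk\Big)\Gamma+210\,L\sqrt{\frac nK}. \tag{7}$$
If $f$ is $C^2$, then also
$$\mathbb Ef(\hat X)-f^*\le2501\,\Lambda+104\,L\sqrt{\frac nK}. \tag{8}$$

*Proof.* We use the estimates
$$\ln\kappa\ge\frac1{50},\qquad\sum_{j\ge0}\kappa^{-j}=50,\qquad\sum_{j\ge1}\kappa^{-j/2}<99.$$
The loop ends at an index $\tau\le J:=\lceil\log_\kappa\sqrt{nK}\rceil$, since $p_J\ge L$. The number of subgradients is therefore at most $K+240\cdot99K+J=O(K+\log n)$.

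Put $V_j=P_{p_j}(W_j)-f^*\ge0$ for $j\le\tau$, and $V_j=V_\tau$ for $j>\tau$. Let $v_j=\mathbb EV_j$. At termination either (2) or Lemma 8 applies, so
$$\mathbb Ef(\hat X)-f^*\le2v_J+2\Gamma. \tag{9}$$

Lemma 4 gives $\mathbb Ef(W_0)-f^*\le\varepsilon$. Also $p_0M(W_0)\le p_0n=\varepsilon$, and hence $v_0\le2\varepsilon$. The event $\{\tau\ge j\}$ is determined before stage $j$, and $p_j\gamma_jm_j\ge240$. Corollary 7 gives
$$v_j\le v_{j-1}+E(p_j)\,\mathbb P(\tau\ge j)+\frac\varepsilon2\kappa^{-j/2}. \tag{10}$$
The last terms sum to at most $50\varepsilon$.

To prove (7), take $E(p)=\min\{\Gamma,pr/8\}$. If $\Gamma=0$, the claim follows at once. Otherwise divide the indices $j\ge1$ into three groups.

- *Early indices*, with $p_j\le8\Gamma/r$. Here $E(p_j)\le p_jr/8$, and these terms sum to at most $50\Gamma$.
- *Late indices*, with $p_{j-1}\ge100\Gamma/k$. The event $\{\tau\ge j\}$ implies $V_{j-1}>kp_{j-1}$. By Markov's inequality, the middle term on the right of (10) is at most $\eta_jv_{j-1}$, where $\eta_j=\Gamma/(kp_{j-1})$. These $\eta_j$ sum to at most $1/2$, so $\prod(1+\eta_j)<2$.
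- *The remaining indices*, with $8\Gamma/r<p_j<100\kappa\Gamma/k$. Their number is at most $2+50\ln(12.5\,r/k)\le129+50\ln(r/k)$. Each contributes at most $\Gamma$.

Iterating (10), we obtain
$$v_J\le2\Big(52\varepsilon+\Big(179+50\ln\frac rk\Big)\Gamma\Big).$$
Together with (9), this proves (7).

In the $C^2$ case take $E(p)=\frac p8N(p/200)$. Then
$$\sum_jE(p_j)=\frac18\sum_{i=1}^n\ \sum_{j:\ p_j\le200\lambda_i}p_j\le1250\Lambda.$$
Thus $v_J\le52\varepsilon+1250\Lambda$. Inequality (8) follows from (9) and Proposition 3(b). ∎

### 4.1 Norm objectives and general constraints

Let $f(x)=\|Ax\|_\circ$ with $A\ne0$. Each coordinate of a subgradient of this function on $\mathbb R^n$ is bounded by the largest column norm of $A$. That norm is at most $\operatorname{herdisc}(A)$. Take $L$ equal to $\sqrt n$ times the largest column norm, $K=n^2$ and $k=1$. By Proposition 3(a), Algorithm 1 uses $O(n^2)$ subgradients and finds signs with
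$$\mathbb E\|A\hat X\|_\circ=O\big(\log(2\operatorname{rank}A)\big)\operatorname{herdisc}(A).$$
This recovers the hereditary discrepancy guarantees of [3] and [5], without semidefinite programming or volume estimates.

Additional convex constraints $g(x)\le0$ can be penalized as in [1]. Suppose that the continuous relaxation has optimal value $\bar f$ and a multiplier $\mu\ge0$, so that $f+\langle\mu,g\rangle\ge\bar f$ on $\mathcal X$. Let $\beta,\beta'\in[1,\infty]$ be conjugate exponents, let $\pi>2\|\mu\|_{\beta'}$, and put $\tilde f=f+\pi\|g_+\|_\beta$. By Hölder's inequality, $\min_{\mathcal X}\tilde f=\bar f$ and
$$\max\Big\{f(x)-\bar f,\ \frac\pi2\|g(x)_+\|_\beta\Big\}\le\tilde f(x)-\bar f.$$
If $\tilde f$ has an oracle satisfying (A2), Theorem 9 therefore bounds both the expected objective error and the expected constraint violation in terms of $\Gamma(\tilde f)$.

## 5 Lower Bounds

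In this section an algorithm is any randomized procedure that queries the oracle at no more than $K\ge1$ points of $\mathcal X$ and returns $\hat X\in\mathcal B$. Its computation between queries is unrestricted.

**Theorem 10 (Oracle Lower Bounds).** Let $\bar\Gamma,L>0$. The following statements hold for every algorithm.

(a) There are a convex $f$ with $\Gamma(f)\le\bar\Gamma$ and a noiseless oracle, returning $f(x)$ and one subgradient of norm at most $\bar\Gamma$, such that
$$\mathbb Ef(\hat X)-\min_{\mathcal B}f\ge\frac{\bar\Gamma}{10}\ln\frac{n}{2\ln(4K+4)}.$$

(b) There are a linear $f$, for which $\Gamma(f)=0$, and an oracle satisfying (A2), such that
$$\mathbb Ef(\hat X)-\min_{\mathcal B}f\ge\frac L5\sqrt{\frac nK}.$$

Part (a) hides a random sign vector from the queries, a device familiar from submodular lower bounds [20]. The difficulty is to do so while keeping the hereditary gap bounded. Part (b) is classical [21] and is included for completeness.

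*Proof of (a).* Put $R=\sqrt{2n\ln(4K+4)}\ge2\sqrt n$ and $D(x)=\sum_ih_i(x)$. For $u\in\mathcal B$ define
$$\phi_u(x)=\max_{|t|\le1}\big\{n+R(1-|t|)-\|x-tu\|_1\big\}.$$
The expression in braces is jointly concave in $(x,t)$, so $\phi_u$ is concave. It is also $\sqrt n$-Lipschitz. The choices $t=0,\pm1$ give
$$\phi_u(x)\ge\max\{R+D(x),\ |\langle u,x\rangle|\}\qquad\text{on }\mathcal X. \tag{11}$$
For every $s\in\mathcal B$ we have $\|x-tu\|_1\ge\langle s,x\rangle-|t|\,|\langle s,u\rangle|$. Hence
$$\phi_u(x)\le n-\langle s,x\rangle+\max\{R,\ |\langle s,u\rangle|\}. \tag{12}$$
Taking $s=\operatorname{sgn}x$ yields
$$\phi_u(x)\le R+2D(x)+|\langle u,x\rangle|\qquad\text{on }\mathcal X. \tag{13}$$
Let $f_u=-\ln\phi_u$. This function is convex on $\mathcal X$, and at every point it has a subgradient of norm at most $\sqrt n/R\le1/2$.

*Step 1: $\Gamma(f_u)\le\ln12$.* Fix $w,T,b$, and put
$$D_T=\sum_{i\in T}h_i(w),\qquad B=R+\sum_{i\notin T}h_i(w).$$
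If $|\langle u,w\rangle|\ge D_T/2$, let $w'=w$. Otherwise let $w'=w\pm y$, where $y_i=u_ih_i(w)$ on $T$ and $y_i=0$ elsewhere. Choose the sign so that $\langle b,w'-w\rangle\le0$. In this second case $|\langle u,w'\rangle|\ge D_T/2$, because $\langle u,y\rangle=D_T$.

In both cases $w'\in\mathcal X(w,T)$ and
$$2D_T+|\langle u,w\rangle|\le5|\langle u,w'\rangle|.$$

Minimize $\langle b,\cdot\rangle$ over $\{z\in\mathcal X(w,T):\langle u,z\rangle=\langle u,w'\rangle\}$. An optimal extreme point has at most one fractional coordinate in $T$. Move that coordinate to an endpoint without increasing $\langle b,\cdot\rangle$. The resulting point $z$ satisfies
$$\nu_T(z)=0,\qquad\langle b,z-w\rangle\le0,\qquad|\langle u,z-w'\rangle|\le2.$$
By (11), $\phi_u(z)\ge B\ge2$ and $|\langle u,w'\rangle|\le\phi_u(z)+2\le2\phi_u(z)$. Now (13) gives
$$\phi_u(w)\le2B+5|\langle u,w'\rangle|\le12\,\phi_u(z).$$
Thus $f_u(z)-f_u(w)+\langle b,z-w\rangle\le\ln12$.

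*Step 2: the queries do not reveal $u$.* Call $x$ balanced if $|\langle u,\operatorname{sgn}x\rangle|\le R$. At a balanced point, (11) and (12) show that $\phi_u(x)=R+D(x)$ and that $-\operatorname{sgn}x$ is a supergradient of $\phi_u$. At such points let the oracle return
$$-\ln(R+D(x))\qquad\text{and}\qquad\frac{\operatorname{sgn}x}{R+D(x)}. \tag{14}$$
Elsewhere let it return the value and any subgradient of norm at most $1/2$.

Fix the random seed and run the algorithm with the answers (14) at every query. This produces at most $K+1$ points, including the output, none of which depends on $u$. For uniform $u$, Hoeffding's inequality shows that each is unbalanced with probability at most
$$2e^{-R^2/(2n)}=\frac1{2(K+1)}.$$
So with probability at least $1/2$ all of them are balanced. The true run then coincides with this one, and $\phi_u(\hat X)=R$, whereas $\phi_u(u)\ge n$.

The error is always nonnegative. Averaging over the seed and $u$ therefore gives some $u$ with expected error at least $\frac12\ln(n/R)$. Since $\ln12<5/2$, the function $f=\frac25\bar\Gamma f_u$ has the required properties.

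*Proof of (b).* Let $a=L/\sqrt{2nK}$ and $f(x)=a\langle u,x\rangle$, with $u$ uniform on $\mathcal B$. The oracle returns $au+LZ/\sqrt{2n}$, where $Z$ is a fresh standard Gaussian vector. Its second moment is at most $L^2$.

The mean of $K$ answers is a sufficient statistic for $u$. Its coordinates are independent and Gaussian, with means $au_i$ and variance $a^2$. Any estimate of $u_i$ is therefore wrong with probability at least $\mathbb P(Z_1>1)>0.158$. Each wrong sign costs $2a$, and $0.316\,na\ge\frac15L\sqrt{n/K}$. ∎

**Corollary 11 (Optimal Error).** Let $n$ be sufficiently large and $0<\bar\Gamma\le L$. Consider the problems satisfying (A1), (A2) and $\Gamma(f)\le\bar\Gamma$. Up to absolute constant factors, the least worst-case value of $\mathbb Ef(\hat X)-\min_{\mathcal B}f$ attainable with $K$ oracle calls is:

(a) $\bar\Gamma\ln n+L\sqrt{n/K}$, if $n\le K\le e^{\sqrt n}$;

(b) $\bar\Gamma\ln(n/\ln K)$, if the oracle also returns exact function values and $nL^2/\bar\Gamma^2\le K\le e^{n/8}$.

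*Proof.* The lower bounds follow from Theorem 10. For the upper bounds, run Algorithm 1 with $K$ replaced by $\lfloor K/C\rfloor$. For a suitable absolute constant $C$, it uses at most $K/2$ subgradients. Part (a) is then (7) with $r=n$ and $k=1$.

For (b), let $k$ be the largest integer with $\sum_{i<k}\binom ni\le K/2$. Then $k<n$ and
$$K/2<\sum_{i\le k}\binom ni\le(en/k)^k.$$
Hence $\ln(K/2)\le k\ln(en/k)\le2\sqrt{nk}$, which gives $n/k\le(2n/\ln(K/2))^2$. Apply (7), noting that $L\sqrt{n/K}\le\bar\Gamma$. ∎

Definition 2 allows variables to be fixed at fractional values. The next result shows that this feature cannot be dropped. Let $\Gamma_{\rm face}(f)$ be defined like $\Gamma(f)$, with the restriction that $w_i=\pm1$ for $i\notin T$.

**Proposition 12 (Faces Do Not Suffice).** Let $R=\sqrt{2n\ln(4K+4)}$. For every algorithm there are a convex $\sqrt n$-Lipschitz $f$ with $\Gamma_{\rm face}(f)\le R$ and a noiseless oracle, returning the value and one subgradient, such that
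$$\mathbb Ef(\hat X)-\min_{\mathcal B}f\ge(n-R)/2.$$

*Proof.* Take $f=-\phi_u$. The error bound follows as in Step 2 above.

To bound the gap, let $\theta$ be uniform on $[-1,1]$ and put $Z_i=u_i\operatorname{sgn}(u_iw_i-\theta)$. Then $Z\in\mathcal B$ and $\mathbb EZ=w$. In particular, $Z$ almost surely keeps the binary coordinates of $w$. For $|t|\le1$,
$$\mathbb E|\langle u,Z\rangle|\ge\mathbb E\big[\operatorname{sgn}(t-\theta)\langle u,Z\rangle\big]=\sum_i\big(1-|u_iw_i-t|\big)=n-\|w-tu\|_1.$$
With (11), this gives $\mathbb E\phi_u(Z)\ge\phi_u(w)-R$. Hence $\mathbb E\,\delta_{w,b}(Z)\le R$ for every $b$. ∎

Finally, no bound on $f(\hat X)-f^*$ in terms of the numbers $\lambda_i$ can improve the term $\Lambda$ in (8) by more than a constant factor.

**Proposition 13 (Sharpness for Least Squares).** For any $\bar\lambda_1\ge\dots\ge\bar\lambda_n\ge0$ there is a convex quadratic $f$ with $\lambda_i\le\bar\lambda_i$ for all $i$ and
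$$\min_{\mathcal B}f-f^*\ge\frac16\sum_{i=1}^n\bar\lambda_i.$$

*Proof.* Let $3^m\le n<3^{m+1}$. For $0\le j\le m$, let $\mathcal P_j$ be the partition of $[3^m]$ into $3^j$ intervals of equal length. Put $\omega_j=\bar\lambda_{3^j}-\bar\lambda_{3^{j+1}}$, with $\bar\lambda_{3^{m+1}}=0$, and
$$f(x)=\frac12\sum_{j=0}^m\omega_j\sum_{I\in\mathcal P_j}\Big(\sum_{l\in I}x_l\Big)^2.$$
Then $f^*=0$. All intervals have odd length, so $f\ge\frac12\sum_j3^j\omega_j$ on $\mathcal B$. Moreover,
$$\sum_i\bar\lambda_i\le\sum_j2\cdot3^j\bar\lambda_{3^j}=\sum_j(3^{j+1}-1)\omega_j\le3\sum_j3^j\omega_j.$$
This proves the bound on the gap.

It remains to bound $\lambda_i$. We have $\lambda_1=\sum_j\omega_j=\bar\lambda_1$. A principal submatrix of the Hessian containing an index above $3^m$ is singular. So let $S\subseteq[3^m]$ with $3^j<|S|\le3^{j+1}$. Two indices $l,l'\in S$ lie in the same interval of $\mathcal P_j$. The Rayleigh quotient of $e_l-e_{l'}$ is then at most $\sum_{j'>j}\omega_{j'}=\bar\lambda_{3^{j+1}}\le\bar\lambda_{|S|}$. ∎

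## 6 Summary

With binary constraints, local optimality for an exact penalty function gives no information about the value attained. For convex objectives a global guarantee is nevertheless available. Mirror descent with a square-root penalty, random weights and a geometric update of the parameter has expected error $O(\Gamma\log(2n)+L\sqrt{n/K})$. In the range of Corollary 11(a), no oracle algorithm improves on this in the worst case by more than a constant factor.

The results have three limitations. Nonconvex objectives, including the losses of deep networks, are not covered. The constants are large, and no claim is made about practical performance. The hard instances of Theorem 10(a) are not norms, so they do not decide whether the logarithm is necessary for $f(x)=\|Ax\|_\circ$.

## Appendix A. Proof of Proposition 3

Fix $w$, $T$ and $b$.

(a) The minimum in Definition 2 is continuous in $w$. We may therefore assume that $w_i+1\in2^{-m}\mathbb Z$ for all $i\in T$ and some $m\ge0$. Start from $x=w$, and repeat the following step for $l=m,m-1,\dots,0$.

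Let $T_l$ be the set of $i\in T$ for which $2^l(x_i+1)$ is odd. Choose $\sigma$, equal to $\pm1$ on $T_l$ and zero elsewhere, with $\|A\sigma\|_\circ\le\operatorname{herdisc}(A)$. Replacing $\sigma$ by $-\sigma$ if necessary, arrange that $\langle b+c_0,\sigma\rangle\le0$. Replace $x$ by $x+2^{-l}\sigma$.

After this step $x\in\mathcal X(w,T)$, and $x_i+1\in2^{1-l}\mathbb Z$ for $i\in T$. The value $\delta_{w,b}(x)$ has increased by at most $2^{-l}\operatorname{herdisc}(A)$. At the end $\nu_T(x)=0$ and $\delta_{w,b}(x)\le2\operatorname{herdisc}(A)$.

(b) For $q\ge0$ let
$$\chi(q)=\min_{z\in\mathcal X(w,T)}\Big[\delta_{w,b}(z)+q\sum_{i\in T}(1-z_i^2)\Big].$$
This function is Lipschitz, and $\chi(0)\le0$. For $q'>q>0$, testing with $z_q$ and using (4) gives
$$\chi(q')\le\chi(q)+(q'-q)N(2q).$$
Hence $\chi'(q)\le N(2q)$ almost everywhere, and
$$\chi(q)\le\int_0^\infty N(2t)\,dt=\frac\Lambda2.$$
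For $2q>\lambda_1$, inequality (4) gives $\nu_T(z_q)=0$. Then $\delta_{w,b}(z_q)=\chi(q)\le\Lambda/2$. ∎

## Appendix B. Proof of Lemma 4

Fix $z\in\mathcal Z$ and consider the Fenchel coupling
$$F(y)=\frac12\|z\|^2+\max_{x\in\mathcal Z}\Big\{\langle y,x\rangle-\frac12\|x\|^2\Big\}-\langle y,z\rangle.$$
It is convex and nonnegative, and $F(w)=\frac12\|z-w\|^2$. Its gradient $\Pi(y)-z$ is 1-Lipschitz, and equals $X_l-z$ at the point $Y_{l-1}-\gamma c$. Convexity and the descent lemma at this point give, respectively,
$$F(Y_{l-1}-\gamma c)\le F(Y_{l-1})-\gamma\langle c,X_l-z\rangle,$$
$$F(Y_l)\le F(Y_{l-1}-\gamma c)-\gamma\langle G_l,X_l-z\rangle+\frac{\gamma^2}2\|G_l\|^2.$$
Add the two inequalities, sum over $l$, and take expectations. By (A2),
$$\sum_{l=1}^m\mathbb E\big[f(X_l)-f(z)+\langle c,X_l-z\rangle\big]\le\frac{\|z-w\|^2}{2\gamma}+\frac{m\gamma L^2}2.$$
Dividing by $m$ and applying Jensen's inequality completes the proof. ∎
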